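\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[most]{tcolorbox}
\newtcolorbox{keybox}{colback=blue!5,colframe=black,boxrule=0.5pt,arc=1pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\cl}{\operatorname{cl}}

\title{Exact Identifiability of the Hoeffding Decomposition\\ from Dependent Features via $2$-adic Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hoeffding decomposition of order $k$ in $d$ Boolean or categorical features has $r=\Theta(d^k)$ free coefficients, so at least $r$ observations are needed to determine it. We find the asymptotic probability that exactly $r$ independent observations fail to do so. For every fixed $k\ge2$, and every law $p$ whose sequential conditional probabilities are bounded below, it equals
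\[
(1+o(1))\binom r2\sum_{\x}p(\x)^2 .
\]
This is the probability that two observations coincide. The result covers Ising models with bounded local energies at every temperature, one-hot encoded features, and arbitrary laws observed through noise. It is the analogue, for polynomial interpolation at random points, of the principle that a discrete random matrix is singular only for trivial reasons. To our knowledge, even the exponential rate was unknown for quadratic polynomials under the uniform measure. The proof follows a kernel polynomial through its binary digits and shows that each digit halves its zero set, apart from an exceptional set of small rank.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Hoeffding Functional Decomposition} (HFD) writes a function of random inputs as a sum of main effects and interactions \cite{hoeffding,stone,hooker}. Ferrere, Bousquet, Gamboa, Loubes and Mur\'e \cite{ferrere} turned it into a Fourier analysis for non-uniform measures on $\{0,1\}^d$. Their expansion is unique when the measure has full support. They compute it by keeping the interactions of order at most $k$ and solving a least squares problem on a dataset.

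The empirical measure of a dataset is very far from having full support. In that setting they restore uniqueness with a penalty, which is a modeling choice. This raises a prior question: \emph{when do the data alone determine the truncated decomposition?} Counting unknowns shows that $r$ observations are necessary, where $r$ is the number of retained terms. Whether they suffice is a question about the invertibility of a square random matrix. Each row has $\Theta(d^k)$ entries but only $O(d)$ bits of randomness, and the features generating it may be strongly dependent.

We show that $r$ observations suffice, and that asymptotically the only cause of failure is a repeated observation.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Exact failure probability.} For each fixed $k\ge2$, the square design matrix is singular with probability $(1+O(d^{3/2-k}))\binom r2\kappa$, where $\kappa$ is the collision probability of the input law.
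\item \textbf{Universality under dependence.} The formula holds uniformly over all laws whose conditional probabilities are bounded below. It requires no symmetry and no decay of correlations.
\item \textbf{A lifting method.} We bound the mass of the zero set of a kernel polynomial by working modulo $2,4,8,\dots$ in turn. The proof is self-contained and uses no Littlewood--Offord theorem.
\end{itemize}

\paragraph{Outline of the paper.}
Earlier results are reviewed in Section~\ref{sec:related}. Section~\ref{sec:background} reduces identifiability to a rank condition, and Section~\ref{sec:main} states the theorem and explains its proof. Examples follow in Section~\ref{sec:examples} and open questions in Section~\ref{sec:discussion}. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Classical uniqueness theorems for the HFD with dependent inputs assume a lower bound on a density \cite{stone,hooker,chastaing}, which sparse empirical measures violate. Such measures are handled by penalization in \cite{ferrere}, and by a greedy choice of linearly independent terms in \cite{categorical}. We study when the low-order terms are independent to begin with.

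For $k=1$ and independent features, our question is essentially the singularity problem for matrices with independent entries. For random $n\times n$ Bernoulli matrices, Koml\'os \cite{komlos} proved that the singularity probability tends to zero. Kahn, Koml\'os and Szemer\'edi \cite{kks} gave an exponential bound, and Tikhomirov \cite{tikhomirov} found the rate $(1/2+o(1))^n$. Jain, Sah and Sawhney \cite{jss} obtained first-order asymptotics for non-uniform entries; see also the recent work of Hu, Song and Wu \cite{hsw}.

For $k\ge2$, earlier work on the hypercube concentrates on uniformly distributed points. Abbe, Shpilka and Wigderson \cite{asw} proved that $(1-o(1))r$ rows are independent with high probability. Baldi and Vershynin \cite{bv} used this to count polynomial threshold functions, and Bhandari et al.\ \cite{bhss} extended the range of degrees. Luh \cite{luh} recently reached the dimension threshold itself. We are not aware of an earlier result giving the exponential rate of failure at the threshold, or of one covering dependent features there.

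Several of our ingredients have antecedents. Lemma~\ref{lem:rank} uses the standard monomials of Cerlienco and Mureddu \cite{cm}. The exposure of features in Lemmas~\ref{lem:long} and~\ref{lem:short}(a), and its use to bound moments of a bias, adapt an idea of Ben-Eliezer, Hod and Lovett \cite{bhl}. Counting bad kernel vectors by making the vector random is Tikhomirov's \emph{inversion of randomness} \cite{tikhomirov}. The final averaging over rows is in the style of \cite{kks,rv}. Reduction modulo prime powers is standard in the study of random cokernels \cite{wood}, and lifting one digit at a time also appears in recent work on random regular graphs \cite{regular}.

\section{Background}\label{sec:background}

\paragraph{Notations.}
Feature $i\in[d]$ takes $N_i\ge2$ values, and $\Omega\coloneqq\prod_i\{0,\dots,N_i-1\}$. The Boolean hypercube is the case $N_i=2$. The input $\X\in\Omega$ has law $\PP$ and mass function $p$, and $\X^{(1)},\X^{(2)},\dots$ are independent copies of it. The \emph{collision probability} is
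\[
\kappa\coloneqq\PP(\X^{(1)}=\X^{(2)})=\sum_{\x\in\Omega}p(\x)^2 .
\]

\paragraph{Input Distribution.}
Our only hypothesis is that no value of a feature is nearly ruled out by the preceding features. Binary laws of this kind are known as Santha--Vazirani sources \cite{sv}.

\begin{assumption}\label{ass:sv}
There is $\delta\in(0,1/2]$ such that $\PP(\X_i=z\mid\X_1,\dots,\X_{i-1})\ge\delta$ for every feature $i$ and each of its values $z$.
\end{assumption}

\paragraph{Design Matrix.}
Let $\mathcal I_j$ be the set of $\alpha\in\Omega$ with at most $j$ nonzero entries, and put
\[
v_j(\x)\coloneqq\Big(\prod_{i:\,\alpha_i\ne0}\one\{\x_i=\alpha_i\}\Big)_{\alpha\in\mathcal I_j},
\qquad v\coloneqq v_k,\qquad r\coloneqq|\mathcal I_k| .
\]
A function has \emph{order $j$} if it is a sum of functions of at most $j$ features each. Over any field, the coordinates of $v_j$ form a basis of these functions. They are exactly the polynomials of degree at most $j$ in the one-hot encoding of $\x$. On the hypercube, $r=\sum_{j\le k}\binom dj$. We write $M_n$ for the $n\times r$ matrix with rows $v(\X^{(1)}),\dots,v(\X^{(n)})$.

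\paragraph{Empirical HFD.}
Let $\widehat\PP_n$ be the empirical measure of the first $n$ observations. An \emph{HFD of order $k$} of $f$ is an identity $f=\sum_{|S|\le k}f_S(\x_S)$ in $L^2(\widehat\PP_n)$ in which each $f_S$ is orthogonal to all functions of $\x_T$, for every $T\subsetneq S$. Call the dataset \emph{covering} if every configuration of every $k$ features occurs in it.

\begin{proposition}\label{prop:hfd}
For a covering dataset, the HFDs of order $k$ of $f$ are in bijection with the solutions $Q\in\mathbb R^r$ of $M_nQ=(f(\X^{(a)}))_{a\le n}$.
\end{proposition}

In the Boolean case each $f_S$ is then a multiple of the scaled parity function $\psi_S$ of \cite{ferrere}. Their reduced design matrix $\Psi_{red}$ is therefore $M_n$ times an invertible matrix.

\paragraph{Problem Formulation.}
If $M_r$ is invertible, then $\operatorname{rank}M_n=\min(n,r)$ for all $n$ simultaneously. Our goal is to compute the probability that $M_r$ is singular over $\mathbb R$.

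\section{Identifiability at the Threshold}\label{sec:main}

\subsection{Main Result}

\begin{keybox}
\begin{theorem}[Exact Singularity Probability]\label{thm:main}
For every $k\ge2$ and $\delta\in(0,1/2]$ there is a constant $C$ such that, for all $d\ge k$ and every law satisfying Assumption~\ref{ass:sv},
\begin{equation}\label{eq:distinct}
\PP\big(M_r\text{ is singular and }\X^{(1)},\dots,\X^{(r)}\text{ are distinct}\big)\le C\,d^{3/2}\,r\,\kappa .
\end{equation}
Consequently, uniformly over these laws,
\begin{equation}\label{eq:main}
\PP(M_r\text{ is singular})=\big(1+O(d^{3/2-k})\big)\binom r2\kappa .
\end{equation}
\end{theorem}
\end{keybox}

Since $\kappa\le(1-\delta)^d$, failure is exponentially rare. Its exponent is the R\'enyi entropy of order two of the input. For the HFD, the theorem gives a transition that takes place within a single observation.

\begin{corollary}\label{cor:hfd}
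In the setting of Theorem~\ref{thm:main}, the following statements hold together outside an event of probability $(1+o(1))\binom r2\kappa$.
\begin{enumerate}
\item[(i)] For $r/2\le n<r$, every function has infinitely many HFDs of order $k$.
\item[(ii)] For $n=r$, every function has exactly one.
\item[(iii)] For $n\ge r$, the unpenalized least squares fit of order $k$ has unique components.
\end{enumerate}
Statement (ii) alone already fails with probability $(1+o(1))\binom r2\kappa$.
\end{corollary}

\subsection{Proof Strategy}

\paragraph{Kernel Polynomials.}
Any $r-1$ rows of $M_r$ are orthogonal to an integer vector $Q$ with an odd entry. We view $Q$ as the polynomial $Q(\x)=\langle Q,v(\x)\rangle$. If the remaining row lies in their span, the remaining observation is a zero of $Q$. The zero set contains $r-1$ observations, whose probabilities add up to about $r\kappa$ on average. We have to show that it is essentially no larger.

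\paragraph{One Digit at a Time.}
Let $Z_s$ be the zero set of $Q$ modulo $2^s$. For a typical $Q$ it has mass about $2^{-s}$. Consider the first $s$ at which this fails. Because $Z_s\subseteq Z_{s-1}$, its mass is still at most about $2\cdot2^{-s}$. So $Q$ vanishes on the sample with probability at most about $2^r2^{-sr}$. A moment computation shows that at most $2^{-3r}2^{sr}$ residues fail at digit $s$, and a union bound excludes them all.

\paragraph{The Core.}
This argument breaks down when $2^{-s}$ approaches $\kappa$. Too many polynomials vanish on a whole subcube of moderate dimension, and that subcube then dominates the zero set. We remove a \emph{core} that contains all short linear relations among the relevant zeros, and prove that it has small rank. The halving continues outside the core. The core itself contains only a few observations, whereas a linear dependence among distinct rows involves a positive fraction of them.

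\section{Examples}\label{sec:examples}

\paragraph{Uniform Measure.}
On the hypercube $\kappa=2^{-d}$. Quadratic interpolation at $1+d+\binom d2$ uniform random vertices is thus singular with probability $(1+o(1))\,d^4\,2^{-d-3}$.

\paragraph{Gibbs Measures.}
Let $p=e^{-\beta H}/\mathcal Z(\beta)$ with $\beta\ge0$, and suppose that changing one feature changes $H$ by at most $\Lambda$. Assumption~\ref{ass:sv} holds with $\delta=e^{-\beta\Lambda}/\max_iN_i$. At every fixed temperature, including critical and low ones, the failure probability is
\[
(1+o(1))\binom r2\frac{\mathcal Z(2\beta)}{\mathcal Z(\beta)^2}.
\]

\paragraph{Arbitrary Laws with Noise.}
Take any law on $\Omega$, with any support. Replace each feature, independently with probability $\varepsilon$, by a uniform value. The result satisfies Assumption~\ref{ass:sv} with $\delta=\varepsilon/\max_iN_i$.

\paragraph{Role of the Hypotheses.}
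Formula \eqref{eq:main} is false for $k=1$. With independent Bernoulli$(\delta)$ features and $\delta<1/2$, a given feature column vanishes with probability $(1-\delta)^{d+1}$, which is exponentially larger than $\kappa$. Full support alone is not enough either. If $\PP(\X_1=\X_2=1)\le r^{-2}$, then $M_r$ has a zero column with probability at least $1-1/r$.

\section{Discussion}\label{sec:discussion}

\paragraph{Conclusion.}
Under Assumption~\ref{ass:sv}, the sparsity of an empirical support stops being an obstacle to uniqueness as soon as there are as many observations as coefficients. Dependence between the features does not move this threshold. It enters the failure probability only through $\kappa$.

\paragraph{Limitations \& Future Work.}
The order $k$ is fixed, and our constants are far too large to be informative for small $d$. The theorem concerns rank and says nothing about conditioning, so a penalty may still be useful near $n=r$. We allow the constraints created by one-hot encoding, but not general structural zeros in the population law. Finally, we do not expect \eqref{eq:distinct} to be sharp. It would be interesting to know whether, for distinct observations, the main cause of singularity is a linear relation among boundedly many rows.

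\appendix
\section{Proofs}

Throughout, $k\ge2$ and $\delta$ are fixed and $d$ is large. Bounded $d$ is covered by enlarging $C$. Constants and $o(\cdot)$ terms may depend on $k$, $\delta$ and other fixed parameters, but never on the law. Logarithms are in base $2$, and $e(z)\coloneqq\exp(2\pi\mathrm iz)$. We use freely that $N_i\le1/\delta$, $r=\Theta(d^k)$, $d=o(r)$ and
\[
\delta^d\le\kappa\le\max p\le\min\{\sqrt\kappa,\ (1-\delta)^d\}.
\]
In particular $2^{-cr}=o(\kappa)$ for every constant $c>0$.

For $V\subseteq\Omega$, let $h_j(V)$ be the rank of $v_j(V)$ over $\FF_2$. Let $\cl_j(V)$ be the set of $\x$ such that $v_j(\x)$ lies in the $\FF_2$-span of $v_j(V)$. A \emph{zero-sum set} is a nonempty $V$ with $\sum_{\x\in V}v(\x)\equiv0\pmod2$. Integer vectors that are independent modulo $2$ have an odd maximal minor, which gives the following fact.
\begin{quote}
$(\ast)$ Vectors that are independent modulo $2$ are independent over $\ZZ/2^s$. Their inner products with a uniform random vector over $\ZZ/2^s$ are independent and uniform.
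\end{quote}

\subsection{Sets of Small Rank}

\begin{lemma}\label{lem:rank}
Let $1\le j\le k$ and $V\subseteq\Omega$.
\begin{enumerate}
\item[(a)] If $h_j(V)<|\mathcal I_j|$, then $\PP(V)\le1-\delta^j$.
\item[(b)] For each $\theta>0$ there is $c>0$ such that $h_j(V)\le(1-\theta)|\mathcal I_j|$ implies $\PP(V)\le2^{-cd}$.
\item[(c)] For each $\varepsilon>0$ there is $\eta>0$ such that $h_j(V)\le\eta d^j$ implies $|V|\le2^{\varepsilon d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be the product measure on $\Omega$ under which each nonzero value of each feature has probability $\delta$. Identify the values of each feature with distinct elements of a finite field $K\supseteq\FF_2$. We construct a set $D(V)\subseteq\Omega$, closed downward in the coordinatewise order, such that
\[
|D(V)|=|V|,\qquad \PP(V)\le\pi(D(V)),
\]
and the monomials $\prod_i\x_i^{\alpha_i}$, $\alpha\in D(V)$, are linearly independent over $K$ on $V$.

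For $d=0$ put $D(V)=V$. Otherwise let $V^z$ be the set of prefixes $\x_{<d}$ having more than $z$ extensions in $V$, and put $D(V)=\bigcup_{z<N_d}D(V^z)\times\{z\}$. By induction $D$ is monotone in $V$ and preserves cardinality. Since $V^0\supseteq V^1\supseteq\cdots$, the set $D(V)$ is closed downward.

Given a prefix with $n\ge1$ extensions in $V$, the conditional probability of $V$ is at most $1-(N_d-n)\delta=\pi_d(\{0,\dots,n-1\})$. Hence $\PP(V)\le\sum_z\pi_d(z)\PP(\X_{<d}\in V^z)$, and the mass bound follows by induction.

For independence, suppose that $\sum_z\x_d^zP_z(\x_{<d})$ vanishes on $V$, where $P_z$ is a combination of the monomials of $D(V^z)$. Take the largest $z$ for which this combination is nontrivial. Above each point of $V^z$ we have a polynomial in $\x_d$ of degree at most $z$ with more than $z$ roots. So $P_z$ vanishes on $V^z$, contrary to the induction hypothesis.

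Write $D=D(V)$. The monomials indexed by $\mathcal I_j$ have order $j$, and rank is unchanged by field extension. Therefore $|D\cap\mathcal I_j|\le h_j(V)$.

In (a), some $\alpha\in\mathcal I_j$ lies outside $D$. A $\pi$-random point dominates $\alpha$, and hence lies outside $D$, with probability at least $\delta^j$.

In (b), at least $\theta\binom dj$ elements of $\mathcal I_j$ lie outside $D$. Each feature belongs to the support of $O(d^{j-1})$ of them, so we can choose $c'd$ of them with disjoint supports. Then $\pi(D)\le(1-\delta^j)^{c'd}$.

In (c), an element of $D$ with $n\ge j$ nonzero entries forces $(n/j)^j\le\binom nj\le\eta d^j$. Thus $|D|\le\sum_{n\le j\eta^{1/j}d}\binom dn\delta^{-n}$, which is at most $2^{\varepsilon d}$ for small $\eta$.
\end{proof}

The lemma also applies to the law of any long prefix of $\X$, since that law satisfies Assumption~\ref{ass:sv}.

\subsection{Linear Relations Among Observations}

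\begin{lemma}[Long sums]\label{lem:long}
For each integer $\sigma\ge1$ and each $\zeta>0$ there is an even integer $t(\sigma,\zeta)=O(d^{k-1})$ with the following property. For all $t\ge t(\sigma,\zeta)$, all odd integers $c_1,\dots,c_t$ and all $y\in\ZZ^r$,
\[
\PP\Big(\sum_{a\le t}c_av(\X^{(a)})\equiv y\pmod{2^\sigma}\Big)\le2^{-(\sigma-\zeta)r}.
\]
\end{lemma}

\begin{proof}
By conditioning on surplus terms, it suffices to treat one value of $t$. Put $q=2^\sigma$. Fix a small $\theta>0$ and a large integer $w$, and split $t=wb$ observations into $w$ blocks of even size $b$.

For $i>\theta d$, let $u_{a,i}$ be the vector $v_{k-1}$ of the prefix $\X^{(a)}_{<i}$, and let $r_i$ be its length. Call $i$ \emph{good} if in every block these vectors have rank at least $(1-\theta)r_i$ modulo $2$. Suppose that $b\ge2r_i$ and that a given block falls short. Then at least $b/2$ of its prefixes lie in the closure of their predecessors, while this closure has rank below $(1-\theta)r_i$. By Lemma~\ref{lem:rank}(b) this has probability at most $2^b2^{-cdb}$, for some $c=c(\theta)>0$. Taking $b$ to be a large multiple of $d^{k-1}$, all $i>\theta d$ are good except with probability $q^{-r}$.

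Now reveal the features one at a time, in all observations at once. Whether $i$ is good is decided by the earlier features. Condition on them and suppose that $i$ is good. The coordinates $\alpha$ whose support ends at $i$ prescribe the values of
\[
\sum_ac_a\one\{\X^{(a)}_i=z\}\,u_{a,i}\pmod q,\qquad 1\le z<N_i .
\]
Let $\xi_0=0$, and let $\xi_1,\dots,\xi_{N_i-1}$ be independent and uniform in $(\ZZ/q)^{r_i}$. By Fourier inversion, the conditional probability of these equations is at most
\[
\EE_\xi\prod_a\Big|\sum_z\PP(\X^{(a)}_i=z\mid\X^{(a)}_{<i})\,e\big(c_a\langle\xi_z,u_{a,i}\rangle/q\big)\Big| .
\]
Since $c_a$ is odd, the factor with index $a$ is at most some $\varphi=\varphi(q,\delta)<1$, unless $\langle\xi_z,u_{a,i}\rangle=0$ for all $z$. Apply H\"older's inequality across the $w$ blocks. In each block keep only a maximal family of vectors independent modulo $2$, and use $(\ast)$. For large $w$ we obtain the bound
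\[
\big(q^{-(N_i-1)}+\varphi^w\big)^{(1-\theta)r_i}\le q^{-(1-\theta)^2(N_i-1)r_i}.
\]
Finally, $\sum_{i>\theta d}(N_i-1)r_i$ counts the $\alpha\in\mathcal I_k$ whose support ends after $\theta d$, so it is $(1-O(\theta))r$. The total probability is at most $q^{-r}+q^{-(1-O(\theta))r}$, and we choose $\theta$ small.
\end{proof}

We now fix
\[
g\coloneqq2^{48}\,t(1,\tfrac14),\qquad
\ell_0\coloneqq\Big\lfloor\log\frac1{d^{5/4}\kappa}\Big\rfloor,\qquad
\omega\coloneqq2^{-\ell_0},\qquad
L\coloneqq\{\x:p(\x)\le\omega\}.
\]
Thus $d^{5/4}\kappa\le\omega\le2d^{5/4}\kappa$ and $\ell_0\le d\log(1/\delta)$. The points of $L$ are called \emph{light}.

\begin{lemma}[Short sums]\label{lem:short}
There are constants $\eta,c_1>0$ such that $t_0\coloneqq\lfloor\eta d^{k-1}\rfloor$ satisfies $\ell_0t_0\le r$ and the following holds. Let $W\subseteq\Omega$ have at most $t_0$ points and let $1\le m\le g$. Let $\mathcal S$ be the event that $\sum_{a\le m}v(\X^{(a)})$ lies in the $\FF_2$-span of $v(W)$.
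\begin{enumerate}
\item[(a)] $\PP(\mathcal S)\le2^{-c_1dm}$.
\item[(b)] If $m\ge2$, then $\PP(\mathcal S,\text{ and the $m$ points are distinct and light})\le\omega\,2^{-c_1dm}$.
\item[(c)] If $W=\emptyset$, then $\PP(\mathcal S,\text{ and the $m$ points are distinct})\le2^{5m}\kappa^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the first $\lfloor d/2\rfloor$ features the prefix and the others the suffix. By Lemma~\ref{lem:rank}(c), we can choose $\eta$ so that $\cl_{k-1}$ of any $2t_0$ points, or of any $2t_0$ prefixes, has at most $(1-\delta)^{-d/8}$ elements. Decreasing $\eta$ ensures $\ell_0t_0\le r$.

(a) First let $m\le t_0$, and allow the span to be shifted by any fixed vector. Call $a$ \emph{fresh} if the prefix of $\X^{(a)}$ lies outside $\cl_{k-1}$ of the prefixes of $W$ and of the earlier observations. Given the earlier prefixes, $a$ fails to be fresh with probability at most $(1-\delta)^{\lfloor d/2\rfloor-d/8}\le(1-\delta)^{d/4}$.

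Condition on all prefixes and on the suffixes of the observations that are not fresh. The vectors $v_{k-1}$ of the fresh prefixes are independent modulo those of $W$. So for each fresh $a$ there is an $\FF_2$-valued function $P_a$ of the prefix, of order $k-1$, that equals $1$ at $\X^{(a)}$ and vanishes on $W$ and at the other fresh observations. Test the event $\mathcal S$ against the functions $\one\{\x_i=z\}P_a$, with $i$ in the suffix. These have order $k$, and the resulting equations determine the suffix of $\X^{(a)}$. Each fresh suffix takes its required value with probability at most $(1-\delta)^{d/2}$, independently of the others. Summing over the possible sets of fresh indices gives the bound $(2(1-\delta)^{d/4})^m$.

If $t_0<m\le g$, condition on all but $t_0$ observations and use $g=O(t_0)$. This proves (a) with some constant $c'$.

(b) If $m\ge m_0\coloneqq2\log(1/\delta)/c'$, then $2^{-c'dm}\le\delta^d2^{-c'dm/2}\le\omega2^{-c'dm/2}$, and we are done.

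Let $2\le m<m_0$, and suppose that $\mathcal S$ holds with distinct points. We claim that each of the last two observations lies in $\cl_{k-1}$ of $W$ and its predecessors. For $\X^{(m)}$ this follows directly from $\mathcal S$. If it failed for $\X^{(m-1)}$, some function of order $k-1$ would equal $1$ there and vanish on $W$ and on the earlier observations. Multiply it by an indicator $\one\{\x_i=z\}$ that is $1$ at $\X^{(m-1)}$ and $0$ at $\X^{(m)}$. The product has order $k$, vanishes on $W$ and sums to $1$ over the observations, which contradicts $\mathcal S$. The probability in (b) is therefore at most
\[
\big(\omega(1-\delta)^{-d/8}\big)^2\le\omega(1-\delta)^{d/2}.
\]
As $m<m_0$, both (a) and (b) hold for a small enough $c_1$.

(c) Among $n\ge2$ distinct points, some indicator $\one\{\x_i=z\}$ selects at least one and at most $n/2$. Among at most $7$ distinct points, a product of at most two indicators therefore selects exactly one. So a zero-sum set has $m\ge8$ points.

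A product of two functions of order $1$ has order $2\le k$, and hence sums to zero over the set. The evaluations of the functions of order $1$ thus form a self-orthogonal subspace of $\FF_2^m$, whose dimension is at most $m/2$. It follows that at least four of the vectors $v_1(\X^{(a)})$ lie in the span of their predecessors. This span has at most $2^m$ elements and $v_1$ is injective. The probability is at most $\binom m4(2^m\sqrt\kappa)^4$.
\end{proof}

Put $n_0\coloneqq\lceil d^{k-1}/\sqrt{\log d}\,\rceil$. Call the sample $\X^{(1)},\dots,\X^{(r)}$ \emph{typical} if its points are distinct, all but at most $n_0$ of them are light, and it contains no zero-sum set of at most $r/10$ points. In a typical sample any $t_0+1$ rows are independent modulo $2$. Hence
\begin{equation}\label{eq:few}
h_k(V)\le t_0\quad\Longrightarrow\quad V\text{ contains at most $t_0$ points of a typical sample.}
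\end{equation}

\begin{lemma}\label{lem:typical}
The probability that the sample consists of distinct points but is not typical is $o(\kappa)$.
\end{lemma}

\begin{proof}
Markov's inequality gives $\PP(\X\notin L)\le\kappa/\omega\le d^{-5/4}$. The probability that $n_0$ observations lie outside $L$ is therefore at most $(3rd^{-5/4}/n_0)^{n_0}\le d^{-n_0/5}=o(\delta^d)$.

For zero-sum sets we take a union bound over their size $m$. Let $m_1$ be a large constant. Sizes $m<m_1$ contribute $r^{O(1)}\kappa^2$, by Lemma~\ref{lem:short}(c). Sizes $m_1\le m\le g$ contribute at most $\sum_{m\ge m_1}(r2^{-c_1d})^m=o(\delta^d)$, by Lemma~\ref{lem:short}(a). There are at most $2^{r/2}$ sets with $g<m\le r/10$, and each is zero-sum with probability at most $2^{-3r/4}$, by Lemma~\ref{lem:long}.
\end{proof}

\subsection{Zero Sets of Random Polynomials}

Fix a constant $\gamma>0$ so small that
\begin{equation}\label{eq:gamma}
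\gamma\le\frac{c_1}4,\qquad \gamma\le\frac12\log\frac1{1-\delta},\qquad \frac{8r}{\gamma d}\ge t(9,1).
\end{equation}
Define
\[
s_1\coloneqq\ell_0-\lceil\gamma d\rceil,\qquad s_0\coloneqq s_1-9,\qquad s_2\coloneqq\ell_0-\lceil\log(d^{1/4}r)\rceil .
\]
Then $s_0<s_1<s_2<\ell_0$, and all four are $\Theta(d)$. Let $\Omega_\ell\coloneqq\{\x:2^{-\ell-1}<p(\x)\le2^{-\ell}\}$. Call an integer $\ell$ \emph{critical} if $\ell_0\le\ell<\ell_0+\gamma d$, and let $G\subseteq L$ be the union of the critical sets $\Omega_\ell$. We have $p>\omega2^{-\gamma d-1}$ on $G$ and $p\le\omega2^{-\gamma d}$ on $L\setminus G$.

For $Q\in\ZZ^r$ let $Z_s=Z_s(Q)\coloneqq\{\x:Q(\x)\equiv0\pmod{2^s}\}$. For $B\subseteq\Omega$ and $s\ge1$ put
\begin{equation}\label{eq:delta}
\Delta_s(B)\coloneqq2^s\,\PP(Z_s\cap B)-2^{s-1}\,\PP(Z_{s-1}\cap B)
=\sum_{\x\in B}p(\x)\sum_{\substack{c\bmod2^s\\ c\text{ odd}}}e\big(cQ(\x)/2^s\big).
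\end{equation}
In this subsection $\Pr_Q$ and $\EE_Q$ refer to a uniformly random $Q$ modulo $2^{\ell_0}$. By $(\ast)$, for $s\le\ell_0$,
\begin{equation}\label{eq:vanish}
\Pr\nolimits_Q(V\subseteq Z_s)\le2^{-sh_k(V)} .
\end{equation}

\begin{proposition}[Early digits]\label{prop:early}
There is a constant $\sigma$ with the following property. Let $1\le s\le\ell_0$, and let $B$ be a fixed set on which $p\le2^{-s-\gamma d}$. Then
\[
\Pr\nolimits_Q\big(|\Delta_s(B)|>d^{-2}\big)\le
\begin{cases}
2^{-4r+o(r)}&\text{if }s\ge\sigma,\\
2^{-sr+\delta^kr+o(r)}&\text{if }s<\sigma.
\end{cases}
\]
\end{proposition}

\begin{proof}
Let $t=O(d^{k-1})$ be even. Since $d^{2t}=2^{o(r)}$, Markov's inequality reduces the claim to the same bounds for $\EE_Q\Delta_s(B)^t$. Expanding \eqref{eq:delta} gives $\EE_Q\Delta_s(B)^t=\EE[IY]$. Here $I$ is the indicator that $\X^{(1)},\dots,\X^{(t)}$ all lie in $B$, and $Y$ counts the tuples of odd residues with $\sum_ac_av(\X^{(a)})\equiv0\pmod{2^s}$.

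Put $\tau=\gamma/(2\log(1/\delta))$, so that $s\tau\le\gamma d/2$. Choose $\sigma$ with $(\sigma-1)\tau/(1+\tau)\ge4$. If $s<\sigma$, take $t=t(s,\delta^k)$. Lemma~\ref{lem:long} gives $\EE Y\le2^{st}2^{-(s-\delta^k)r}$, as required.

If $s\ge\sigma$, take $t=t(\sigma,1)$. Reducing a relation modulo $2^\sigma$ and using Lemma~\ref{lem:long} gives $\PP(Y>0)\le2^{\sigma t-(\sigma-1)r}$. Let $\nu$ be the number of observations that lie in $\cl_k$ of their predecessors. By $(\ast)$, a relation is determined by its coefficients at these observations, so $Y\le2^{s\nu}$.

Since $t=o(d^k)$, Lemma~\ref{lem:rank}(c) shows that $\cl_k$ of at most $t$ points has at most $2^{\gamma d/2}$ elements. Its intersection with $B$ has mass at most $2^{-s-\gamma d/2}\le2^{-s(1+\tau)}$. Revealing the observations in turn, we get $\EE[I\,2^{s(1+\tau)\nu}]\le2^t$. H\"older's inequality now yields
\[
\EE[IY]\le2^t\,\PP(Y>0)^{\tau/(1+\tau)}\le2^{-4r+o(r)} .\qedhere
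\]
\end{proof}

\begin{keybox}
The \emph{core} $F=F(Q)$ is the union of all zero-sum subsets of $G\cap Z_{s_0}$ that have at most $g$ points. It depends only on $Q$ modulo $2^{s_0}$.
\end{keybox}

\begin{proposition}[The core has small rank]\label{prop:core}
There is a constant $c_2>0$ such that $\Pr_Q(h_k(F)>t_0)\le2^{-c_2r}$.
\end{proposition}

\begin{proof}
Suppose that $h_k(F)>t_0$. We grow a set $W\subseteq G\cap Z_{s_0}$, starting from $\emptyset$. As long as $|W|\le t_0$, the core is not contained in $\cl_k(W)$. So one of the zero-sum sets defining $F$ has a nonempty part outside $\cl_k(W)$. The sum of $v$ over this part lies in the $\FF_2$-span of $v(W)$. Choose a minimal nonempty subset $A$ of this part with the same property, and add it to $W$. Then $2\le|A|\le g$, and by minimality $h_k(W)$ increases by exactly $|A|-1$. We stop when $|W|>t_0$.

We take a union bound over all sequences of sets that this procedure could produce. Given $W$, Lemma~\ref{lem:short}(b) and the lower bound for $p$ on $G$ show that there are at most
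\[
(2^{\gamma d+1}/\omega)^m\cdot\omega2^{-c_1dm}
\]
possible sets $A\subseteq G$ of size $m$. In \eqref{eq:vanish}, such a set contributes the factor $2^{-s_0(m-1)}\le(\omega2^{\gamma d+10})^{m-1}$. The powers of $\omega$ cancel, and by \eqref{eq:gamma} the product is at most $2^{(11-c_1d/2)m}$. There are at most $2^u$ sequences of sizes with sum $u$. The probability is therefore at most $\sum_{u>t_0}2^{(12-c_1d/2)u}$, and $dt_0=\Theta(r)$.
\end{proof}

\begin{proposition}[Late digits]\label{prop:late}
Let $\ell$ be critical, let $s_1<s\le s_2$, and put $\lambda=\lambda_{\ell,s}\coloneqq\ell-s-\log r$. Then, uniformly in $\ell$ and $s$,
\[
\Pr\nolimits_Q\big(|\Delta_s(\Omega_\ell\setminus F)|>2^{-\lambda/8}\big)\le2^{-4r+o(r)} .
\]
\end{proposition}

\begin{proof}
We have $\frac14\log d\le\lambda\le2\gamma d$. Let $T$ be the least even integer with $T\ge32r/\lambda$. Then
\[
T=o(r),\qquad \lambda T=32r+o(r),\qquad T/2\ge t(9,1),
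\]
the last inequality by \eqref{eq:gamma}. Put $s'=s-9$ and $B=(\Omega_\ell\cap Z_{s'})\setminus F$. As $s'>s_0$, the set $B$ depends only on $Q$ modulo $2^{s'}$, and it contains no zero-sum set of at most $g$ points. Moreover $\Delta\coloneqq\Delta_s(\Omega_\ell\setminus F)=\Delta_s(B)$.

\emph{Step 1: small subsets of $B$ have almost full rank.}
Let $\mathcal N$ be the event that some $U\subseteq B$ with $|U|\le T$ has $|U|-h_k(U)\ge48$. After deleting points we may assume equality. Write $U=\{\x^1,\dots,\x^u\}$. A basis of its relations modulo $2$ forms a $48\times u$ matrix with columns $y_a\in\FF_2^{48}$ such that
\begin{equation}\label{eq:labels}
\sum_ay_a\otimes v(\x^a)\equiv0\pmod2 .
\end{equation}
Every nontrivial combination of the rows of this matrix has more than $g$ nonzero entries.

Fix any matrix with this last property. Call $y\in\FF_2^{48}$ frequent if it occurs at least $t(1,\frac14)$ times as a column. The frequent vectors span $\FF_2^{48}$, since a nonzero functional annihilating them would give a combination of rows with at most $g$ nonzero entries. Choose a basis of frequent vectors. Replace the $\x^a$ by independent observations, and condition on those whose column is not in this basis. Then \eqref{eq:labels} prescribes $48$ independent sums, each with at least $t(1,\frac14)$ terms. By Lemma~\ref{lem:long} it holds with probability at most $2^{-36r}$.

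There are at most $2^{48u}$ matrices, and $p>2^{-\ell-1}$ on $\Omega_\ell$. So there are at most $2^{(\ell+1)u}2^{48u-36r}/u!$ possible sets $U$ of size $u$. Using \eqref{eq:vanish} and $2^{\ell+1-s'}=2^{10+\lambda}r$, we get
\[
\Pr\nolimits_Q(\mathcal N)\le2^{48s'-36r}\sum_{u\le T}\frac{(2^{58+\lambda}r)^u}{u!}
\le2^{-36r+o(r)}\,2^{\lambda T}\Big(\frac{2^{60}r}T\Big)^T=2^{-4r+o(r)} .
\]

\emph{Step 2: a moment bound outside $\mathcal N$.}
Condition on $Q$ modulo $2^{s'}$, which fixes $B$ and $\mathcal N$. The next nine digits of $Q$ form a uniform element of $(\ZZ/2^9)^r$. Expand $\Delta^T$ by \eqref{eq:delta} and average over these digits. A term survives only if $\sum_ac_av(\x^a)\equiv0\pmod{2^9}$. Let $\mathcal R$ be the set of tuples in $\Omega^T$ that satisfy such a relation with all $c_a$ odd. The conditional expectation of $\Delta^T$ is at most
\[
2^{sT}\sum_{(\x^a)\in B^T\cap\mathcal R}\ \prod_ap(\x^a).
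\]
Outside $\mathcal N$, a tuple in $B^T$ with $m$ distinct entries has rank greater than $m-48$. By \eqref{eq:vanish}, a fixed tuple of such rank lies in $Z_{s'}$ with probability at most $2^{-s'(m-48)}\le2^{-sm+o(r)}$. Hence
\[
\EE_Q\big[\Delta^T\one_{\mathcal N^c}\big]\le2^{o(r)}\sum_{(\x^a)\in\Omega_\ell^T\cap\mathcal R}2^{s(T-m)}\prod_ap(\x^a),
\]
where $m$ denotes the number of distinct entries of the tuple.

Group the tuples by their pattern of equalities. There are at most $\binom TmT^{T-m}$ patterns with $m$ classes. Each of the $T-m$ repeated entries contributes a factor $2^sp(\x^a)\le2^{-\lambda}/r$. Since $T\le r$, the last sum is at most
\[
2^T\max_{\text{patterns}}2^{-\lambda(T-m)}\,\PP_{\mathrm{pat}}(\mathcal R),
\]
where $\PP_{\mathrm{pat}}$ assigns independent observations to the classes of the pattern. If $T-m\ge T/4$, then $2^{-\lambda(T-m)}\le2^{-8r}$. Otherwise at least $2m-T>T/2$ classes are singletons. In that case fix the $c_a$ modulo $2^9$ and condition on the other classes. Lemma~\ref{lem:long} gives $\PP_{\mathrm{pat}}(\mathcal R)\le2^{9T-8r}$.

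We conclude that $\EE_Q[\Delta^T\one_{\mathcal N^c}]\le2^{-8r+o(r)}$. Since $2^{\lambda T/8}=2^{4r+o(r)}$, Markov's inequality and Step 1 finish the proof.
\end{proof}

\subsection{Zero Sets of Kernel Polynomials}

Let $Q\in\ZZ^r$ and $1\le s\le s_2$. We say that $Q$ \emph{fails at digit $s$} in the following cases:
\begin{itemize}
\item $s\le s_1$ and $|\Delta_s(L)|>d^{-2}$;
\item $s>s_1$ and $|\Delta_s(L\setminus G)|>d^{-2}$;
\item $s>s_1$ and $|\Delta_s(\Omega_\ell\setminus F)|>2^{-\lambda_{\ell,s}/8}$ for some critical $\ell$.
\end{itemize}
This depends only on $Q$ modulo $2^s$. Proposition~\ref{prop:early} applies to the first two cases and Proposition~\ref{prop:late} to the third. So the number of residues modulo $2^s$ that fail at digit $s$ is at most
\begin{equation}\label{eq:count}
2^{sr-3r}\ \text{ if }s\ge\sigma,\qquad\qquad 2^{\delta^kr+o(r)}\ \text{ if }s<\sigma .
\end{equation}

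Put $L_s=L$ for $s\le s_1$ and $L_s=L\setminus F$ for $s>s_1$, and let $\rho_s\coloneqq2^s\,\PP(Z_s\cap L_s)$. The sets $Z_s\cap L_s$ decrease with $s$, so $\rho_0\le1$ and $\rho_s\le2\rho_{s-1}$. Also $\rho_s-\rho_{s-1}\le\Delta_s(L_s)$, and $\Delta_s$ is additive over disjoint sets.

The thresholds in the definition of failure add up to $o(1)$. Indeed $s_2=O(d)$, and $\lambda_{\ell,s}\ge(\ell-\ell_0)+(s_2-s)+\frac14\log d$. Therefore
\begin{equation}\label{eq:rho}
\text{no failure at digits }1,\dots,s\quad\Longrightarrow\quad\rho_s\le1+o(1).
\end{equation}
Call $Q$ \emph{regular} if it fails at no digit $s\le s_2$ and $h_k(F)\le t_0$.

\begin{proposition}\label{prop:regular}
There is a constant $c>0$ such that the following event has probability at most $2^{-cr}$: the sample is typical, and some $Q\in\ZZ^r$ that has an odd entry and is not regular vanishes at all $r$ observations.
\end{proposition}

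\begin{proof}
Such a $Q$ falls under one of three cases. In each we take a union bound over a residue of $Q$.

\emph{Case 1: $Q$ fails at a digit $s<\sigma$.}
Since $Q$ is nonzero modulo $2$, we have $h_k(Z_1)<r$. By Lemma~\ref{lem:rank}(a), all observations lie in $Z_1$ with probability at most $\exp(-\delta^kr)$. Multiplying by the count $2^{\delta^kr+o(r)}$ from \eqref{eq:count} leaves a bound exponentially small in $r$.

\emph{Case 2: $Q$ does not fail up to digit $s_1$, and $h_k(F)>t_0$.}
By Proposition~\ref{prop:core} there are at most $2^{s_1r-c_2r}$ such residues modulo $2^{s_1}$. At least $r-n_0$ observations must lie in $Z_{s_1}\cap L$. By \eqref{eq:rho} and $dn_0=o(r)$, this has probability at most
\[
r^{n_0}\big((1+o(1))2^{-s_1}\big)^{r-n_0}=2^{-s_1r+o(r)} .
\]
The total is at most $2^{-c_2r+o(r)}$.

\emph{Case 3: the first failure is at a digit $s\ge\sigma$, and $h_k(F)\le t_0$ if $s>s_1$.}
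Here $\rho_s\le2\rho_{s-1}\le3$, by \eqref{eq:rho}. By typicality and \eqref{eq:few}, at least $r-n_0-t_0$ observations lie in $Z_s\cap L_s$. Since $st_0\le r$, for a given residue modulo $2^s$ this has probability at most
\[
r^{n_0+t_0}\big(3\cdot2^{-s}\big)^{r-n_0-t_0}\le6^r\,2^{-sr+o(r)} .
\]
By \eqref{eq:count}, the total over all residues and all $O(d)$ digits is at most $(3/4)^r2^{o(r)}$.
\end{proof}

\subsection{Proofs of the Main Statements}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each proper subspace $H$ of $\mathbb Q^r$, fix a vector $Q_H\in\ZZ^r$ that is orthogonal to $H$ and has an odd entry. Let $H_a$ be the span of the rows of $M_r$ other than row $a$. Let $\mathcal A_a$ be the event that $Q_{H_a}$ is regular and
\[
\X^{(a)}\in\big(Z_{s_2}(Q_{H_a})\cap L\big)\setminus F(Q_{H_a}).
\]
The observation $\X^{(a)}$ is independent of $H_a$. By \eqref{eq:rho},
\[
\PP(\mathcal A_a)\le2\cdot2^{-s_2}\le8\,d^{3/2}r\kappa .
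\]

Suppose that the sample is typical, that $M_r$ is singular with row space $H$, and that $Q_H$ is regular. The rows satisfy an integer relation with an odd coefficient. The observations with odd coefficients form a zero-sum set, so there are more than $r/10$ of them. For each of these indices $a$ we have $H_a=H$, and $Q_H$ vanishes at $\X^{(a)}$. At most $n_0$ of these observations are not light, and by \eqref{eq:few} at most $t_0$ lie in $F(Q_H)$. So at least $r/20$ of the events $\mathcal A_a$ occur. By Markov's inequality this has probability at most $160\,d^{3/2}r\kappa$. By Lemma~\ref{lem:typical} and Proposition~\ref{prop:regular}, all other singular samples with distinct points have total probability $o(\kappa)$. This proves \eqref{eq:distinct}.

A repeated observation makes $M_r$ singular. By the Bonferroni inequalities, it occurs with probability
\[
\binom r2\kappa-O\Big(r^3\sum_{\x}p(\x)^3+r^4\kappa^2\Big).
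\]
The error is $o(\kappa)$, because $\sum_{\x}p(\x)^3\le\kappa^{3/2}$. Adding \eqref{eq:distinct} gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hfd}]
For $|S|\le k$ the empirical law of $\x_S$ has full support, so it defines an inner product on all functions of $\x_S$. Let $V_S$ be the orthogonal complement, in this space, of the span of the functions of proper subsets of $S$. Then $\dim V_S=\prod_{i\in S}(N_i-1)$. By induction on $|S|$, the spaces $V_T$ with $T\subseteq S$ span all functions of $\x_S$. Hence the $V_S$ with $|S|\le k$ span the functions of order $k$ on $\Omega$. Their dimensions add up to $r$, so the sum is direct. Hierarchically orthogonal families therefore correspond bijectively to functions $\langle Q,v(\cdot)\rangle$. Such a family decomposes $f$ exactly when this function agrees with $f$ on the dataset.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hfd}]
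Each configuration of $k$ features has probability at least $\delta^k$. So the first $\lceil r/2\rceil$ observations fail to be covering with probability at most $(d/\delta)^k(1-\delta^k)^{r/2}=o(\kappa)$. If they are covering and $M_r$ is invertible, then $\operatorname{rank}M_n=\min(n,r)$ for all $n$, and (i)--(iii) follow from Proposition~\ref{prop:hfd}. If they are covering and $M_r$ is singular, then $f=0$ has infinitely many decompositions at $n=r$. Theorem~\ref{thm:main} gives both probabilities.
\end{proof}

\end{document}
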